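# Two-Step BFGS Algorithms: A Sharp Bound on the Length of the Second Step

Claude

*Autonomous unpublished manuscript*

**Abstract**

A two-step algorithm follows each classical step with a second step that lowers the objective function. We study such algorithms when the Hessian approximation is updated by the BFGS formula over the sum of the two steps. The objective is assumed to have a continuous Hessian with eigenvalues in $[m,M]$, where $0<m<M$.

With line searches, the algorithm converges if the second step is at most $c_2$ times as long as the first, for some $c_2<2\sqrt{mM}/(m+M)$. For every $c_2$ above this value we construct a real analytic function of three variables, starting data, and second steps giving quadratic decrease, for which the gradients stay bounded away from zero. No such example with a Lipschitz Hessian exists in two variables. With trust regions and a Lipschitz Hessian, the successful iterates converge linearly for second steps of any length.

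**Keywords.** Two-step algorithms, spacer steps, BFGS, line searches, trust regions, global convergence, Kantorovich inequality.

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C53

## 1 Introduction

Conn, Vicente, and Visweswariah [4] considered algorithms for the problem

$$\text{minimize}\quad f(y),\qquad y\in\mathbb R^p,$$

in which a classical step $\bar s_k$ is followed by an inexpensive descent step $\hat s_k$. For trust regions with bounded Hessian approximations, they showed that the gradients tend to zero if $\|\hat s_k\|$ is at most $c_2$ times the trust radius. Any constant $c_2$ will do. They also showed that a second Newton step in some of the variables preserves the quadratic rate of Newton's method. In line-search methods, interleaved descent steps are known from the theory of spacer steps (Bertsekas [1], Luenberger [9]).

We ask how far these results extend to the BFGS method. If gradients are expensive and are evaluated only at the iterates, the available secant pair is that of the combined step $\bar s_k+\hat s_k$. A second step then affects all later search directions through the matrix.

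We work in the setting most favorable to BFGS. Throughout, $f$ is twice continuously differentiable and

$$mI\preceq\nabla^2f(y)\preceq MI\quad\text{for all }y,\qquad 0<m<M. \tag{1}$$

Norms are Euclidean. Without second steps, Powell [11] proved convergence under Wolfe line searches from every starting point and every positive definite starting matrix. Byrd and Nocedal [3] extended this to backtracking. The failures of the standard method known to us concern nonconvex functions (Dai [5], Mascarenhas [10]; see also Diao [7]) or nonsmooth ones (Xie [12]).

The line-search counterpart of the length condition in [4] is

$$\|\hat s_k\|\le c_2\|\bar s_k\|. \tag{2}$$

We also consider the quadratic decrease condition of that paper,

$$f(y_k+\bar s_k)-f(y_k+\bar s_k+\hat s_k)\ge c_5\|\hat s_k\|^2. \tag{3}$$

Our main result is that the critical value of $c_2$ is

$$c_*=\frac{2\sqrt{mM}}{m+M}.$$

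If $c_2<c_*$, Powell's conclusion remains true (Theorem 3.1). If $c_2>c_*$, it fails for a suitable analytic function on $\mathbb R^3$, suitable starting data, and suitable second steps. The failure occurs even when (3) holds with an arbitrarily large constant, and for exact, Wolfe, and backtracking line searches alike (Theorem 5.1). For instance, when $M/m=10^4$, descent corrections of two percent of the step length can destroy convergence. We do not decide the case $c_2=c_*$.

We know of no earlier example in which descent steps make BFGS fail on a smooth strongly convex function. Our positive results use several classical tools: the behavior of the update on quadratics [8], bounded deterioration [2], the trace and determinant estimates of [3], [11], and the Dennis–Moré condition [6].

Section 2 states the algorithms. Section 3 proves global convergence below the threshold and in two variables. Section 4 treats rates of convergence, including those of the trust-region algorithms. Section 5 contains the examples, and Section 6 gives some conclusions.

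## 2 Two-step BFGS algorithms

Let $y_*$ be the minimizer of $f$, and write

$$g_k=\nabla f(y_k),\qquad E_k=f(y_k)-f(y_*),\qquad s_k=y_{k+1}-y_k,\qquad z_k=g_{k+1}-g_k.$$

We assume that no $g_k$ vanishes. The letters $c$ and $C$ denote positive constants, independent of $k$, whose values may change from line to line. The BFGS update is

$$H_{k+1}=H_k-\frac{H_ks_ks_k^\top H_k}{s_k^\top H_ks_k}+\frac{z_kz_k^\top}{z_k^\top s_k}. \tag{4}$$

For $W_k=H_k^{-1}$ it reads

$$W_{k+1}=P_kW_kP_k^\top+\frac{s_ks_k^\top}{z_k^\top s_k},\qquad P_k=I-\frac{s_kz_k^\top}{z_k^\top s_k}. \tag{5}$$

The quasi-Newton direction is $d_k=-W_kg_k$.

**Algorithm 2.1 (Two-step BFGS algorithm – Line search)**

1. Choose $y_0$, a positive definite $H_0$, $\alpha\in(0,1)$, and $\beta>0$. Set $k=0$.
2. Compute $\bar s_k=t_kd_k$ such that
$$f(y_k)-f(y_k+\bar s_k)\ge-\alpha g_k^\top\bar s_k,\qquad t_k\ge\beta\min\Big\{1,\frac{-g_k^\top d_k}{\|d_k\|^2}\Big\}. \tag{6}$$
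3. Choose $\hat s_k$ with $f(y_k+\bar s_k+\hat s_k)\le f(y_k+\bar s_k)$.
4. Set $y_{k+1}=y_k+\bar s_k+\hat s_k$, apply (4), increase $k$, and return to Step 2.

Under (1), exact searches, Wolfe searches, and Armijo backtracking from $t=1$ all satisfy (6) for suitable $\alpha$ and $\beta$. Since $\bar s_k$ lowers $f$, (1) gives

$$-g_k^\top\bar s_k\ge\frac m2\|\bar s_k\|^2. \tag{7}$$

Together with (6), this shows that $\bar s_k\to0$.

The next algorithm combines the trust-region algorithms of [4] with the update (4).

**Algorithm 2.2 (Two-step BFGS algorithm – Trust region)**

1. Choose $y_0$, a positive definite $H_0$, $\Delta_0>0$, $\alpha,\gamma\in(0,1)$, and $\beta\in(0,1]$. Set $k=0$.
2. Compute $\bar s_k$ with $\|\bar s_k\|\le\Delta_k$ and
$$\pi_k:=-g_k^\top\bar s_k-\tfrac12\bar s_k^\top H_k\bar s_k\ge\frac\beta2\|g_k\|\min\Big\{\Delta_k,\frac{\|g_k\|}{\|H_k\|}\Big\}.$$
3. Choose $\hat s_k$ with $D_k:=f(y_k+\bar s_k)-f(y_k+\bar s_k+\hat s_k)\ge0$.
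4. Form the conservative or the greedy ratio,
$$\rho_k=\frac{f(y_k)-f(y_k+\bar s_k)}{\pi_k}\qquad\text{or}\qquad\hat\rho_k=\frac{\rho_k\pi_k+D_k}{\pi_k+D_k}.$$
5. If the ratio exceeds $\alpha$, the iteration is successful: set $y_{k+1}=y_k+\bar s_k+\hat s_k$, apply (4), and choose $\Delta_{k+1}\ge\Delta_k$. Otherwise keep the point and the matrix, and set $\Delta_{k+1}=\gamma\Delta_k$. Increase $k$ and return to Step 2.

Let $A_k=\int_0^1\nabla^2f(y_k+ts_k)\,dt$, so that $z_k=A_ks_k$. Put $\widetilde W=A_k^{1/2}W_kA_k^{1/2}$ and $\widetilde W_+=A_k^{1/2}W_{k+1}A_k^{1/2}$, and let $e$ be the unit vector along $A_k^{1/2}s_k$. Then (5) becomes

$$\widetilde W_+=(I-ee^\top)\widetilde W(I-ee^\top)+ee^\top. \tag{8}$$

We need the following form of bounded deterioration.

**Proposition 2.1** *Let $\nabla^2f$ be Lipschitz with constant $L$. Let $R_j\succeq0$, and generate $R_{j+1},\dots,R_k$ by the recursion (5). Then*

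$$\|R_k\|\le\frac{\max\{1,M\|R_j\|\}}m\exp\Big(\frac{2L}m\sum_{i=j}^{k-1}\|s_i\|\Big).$$

**Proof:** By (8), if $R_i\preceq\vartheta A_i^{-1}$ with $\vartheta\ge1$, then $R_{i+1}\preceq\vartheta A_i^{-1}$. Also,

$$A_i^{-1}\preceq\Big(1+\frac Lm(\|s_i\|+\|s_{i+1}\|)\Big)A_{i+1}^{-1}.$$

Start with $\vartheta=\max\{1,M\|R_j\|\}$ and apply these two facts alternately. □

## 3 Global convergence of the two-step line-search algorithm

The decisive question is whether the combined step can be nearly conjugate to the first step. We first suppose that it cannot, and that the second steps tend to zero:

$$\hat s_k\to0\qquad\text{and}\qquad|z_k^\top\bar s_k|\ge c\|s_k\|\|\bar s_k\|\quad\text{for all }k. \tag{9}$$

Set $\mu_k=\max_{j\le k}\|H_j\|$.

**Proposition 3.1** *If Algorithm 2.1 satisfies (9), there is a set $G$ of indices such that*

$$\#\{k\in G:k<K\}\ge K/2-C\quad\text{for all }K, \tag{10}$$

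$$E_k-E_{k+1}\ge cE_k/\mu_k\quad\text{for }k\in G. \tag{11}$$

**Proof:** Use the notation of (8), and let $u$ be the unit vector along $A_k^{1/2}d_k$. By (9), $|e^\top u|\ge\eta$ for a constant $\eta>0$. Put $\tau=\eta^2/8$ and define

$$G=\{k:d_k^\top H_kd_k\ge\tau\,d_k^\top A_kd_k\},\qquad V_k=\log\det(I+\tau W_kA_k)\ge0.$$

By (8) and Cramer's rule,

$$\det(I+\tau\widetilde W_+)=(1+\tau)\,\det(I+\tau\widetilde W)\;e^\top(I+\tau\widetilde W)^{-1}e.$$

The last factor is at most one. If $k\notin G$, then $u^\top\widetilde W^{-1}u<\tau$, and the Cauchy–Schwarz inequality gives $\tau\widetilde W\succeq uu^\top$. In that case $(I+\tau\widetilde W)^{-1}\preceq I-\frac12uu^\top$, so the last factor is at most $1-\eta^2/2$.

Let $\delta_k=\|A_{k+1}-A_k\|/m$. The iterates are bounded and $s_k\to0$, so $\delta_k\to0$. Since $A_{k+1}\preceq(1+\delta_k)A_k$,

$$V_{k+1}\le V_k+\tau+p\delta_k-\frac{\eta^2}2\,\mathbf 1_{\{k\notin G\}}.$$

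Summation shows that at most $K/4+o(K)$ indices below $K$ lie outside $G$. This proves (10).

For $k\in G$, (6) gives $t_k\ge\beta\min\{1,\tau m\}$. Hence

$$E_k-E_{k+1}\ge c\,g_k^\top W_kg_k\ge c\|g_k\|^2/\mu_k,$$

and (11) follows from $\|g_k\|^2\ge2mE_k$. □

By (10) and summation by parts, every nonincreasing sequence $x_k\ge0$ satisfies

$$\sum_{k<K}x_k\le2\sum_{k<K,\,k\in G}x_k+Cx_0. \tag{12}$$

**Theorem 3.1** *Let $\{y_k\}$ be generated by Algorithm 2.1. If (2) holds with $c_2<c_*$, then (9) holds. If (9) holds, then $y_k\to y_*$.*

**Proof:** From $(A_k-mI)(MI-A_k)\succeq0$ we obtain, for every $v$,

$$(m+M)\,v^\top A_kv\ge\|A_kv\|^2+mM\|v\|^2.$$

This yields the Kantorovich inequality $v^\top A_kv\ge c_*\|v\|\|A_kv\|$. Under (2), therefore,

$$z_k^\top\bar s_k=\bar s_k^\top A_k\bar s_k+\hat s_k^\top A_k\bar s_k\ge(c_*-c_2)\,m\|\bar s_k\|^2.$$

Since $\|s_k\|\le2\|\bar s_k\|$ and $\bar s_k\to0$, we obtain (9).

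Now assume (9). By (4), $\operatorname{tr}H_{k+1}\le\operatorname{tr}H_k+M$, so $\mu_k\le C(k+1)$. Thus $E_{k+1}\le(1-c/(k+1))E_k$ for $k\in G$. By (12), $\sum_{k\in G}1/(k+1)=\infty$. Since $E_k$ is nonincreasing, $E_k\to0$. □

In two variables no restriction on $c_2$ is needed.

**Theorem 3.2** *Let $p=2$ and let $\nabla^2f$ be Lipschitz. If the second steps of Algorithm 2.1 tend to zero, then $y_k\to y_*$. This applies under either (2) or (3), with any positive constant.*

**Proof:** Suppose not. Then $\|g_k\|\ge\epsilon>0$ for all $k$. In two variables,

$$H_{k+1}=\frac{z_kz_k^\top}{z_k^\top s_k}+b_kn_kn_k^\top,\qquad W_{k+1}=\frac{s_ks_k^\top}{z_k^\top s_k}+b_k'u_ku_k^\top,$$

where $n_k\perp s_k$ and $u_k\perp z_k$ are unit vectors and $b_k,b_k'>0$. We have

$$b_{k+1}\le\operatorname{tr}H_{k+1}\le M+b_k,\qquad mb_k\le\det H_{k+1}\le Mb_k.$$

So $\lambda_{\min}(H_{k+1})\ge mb_k/(M+b_k)$, and (6) gives

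$$E_{k+1}-E_{k+2}\ge c\,b_k/(1+b_k)^2.$$

The right-hand side is therefore summable, and eventually $b_k\notin[1,1+M]$. The sequence cannot stay above this interval, because $b_k=O(k)$. Once below it, the sequence stays below, because $b_{k+1}\le b_k+M$. Hence $b_k\to0$, the matrices $H_k$ are bounded, and $b_k'\to\infty$.

It follows that $\|d_k\|$ is bounded away from zero, so (6) implies $g_k^\top d_k/\|d_k\|\to0$. With $x_k=|u_k^\top g_{k+1}|$,

$$\frac{-g_{k+1}^\top d_{k+1}}{\|d_{k+1}\|}\ge\frac{b_k'x_k^2}{b_k'x_k+C}.$$

Thus $x_k\to0$, which means that $g_{k+1}$ becomes parallel to $\pm z_k$.

Since $z_k^\top s_k\ge(m/M)\|z_k\|\|s_k\|$, we get $|g_{k+1}^\top s_k|\ge c\|s_k\|$ for large $k$. As $s_k\to0$ and $f$ decreases, Taylor's theorem gives $E_k-E_{k+1}\ge c\|s_k\|$ for large $k$. So $\sum_k\|s_k\|<\infty$. Proposition 2.1 now bounds $W_k$, contradicting $b_k'\to\infty$. □

## 4 Rate of convergence of the two-step BFGS algorithms

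In this section $\nabla^2f$ is Lipschitz. The Dennis–Moré condition controls $H_k$ along the combined step, which need not be parallel to $d_k$. The last part of the next proof handles this difficulty.

**Proposition 4.1** *Let $f(y_k)$ be strictly decreasing, let $H_k$ be generated by (4), and suppose that (10) and (11) hold. Then $\{H_k\}$ and $\{W_k\}$ are bounded. If also $E_{k+1}\le qE_k$ for all $k$ and some $q<1$, then*

$$\|y_k+d_k-y_*\|=o(\|y_k-y_*\|). \tag{13}$$

**Proof:** After a linear change of variables, which affects only the constants, we may assume $\nabla^2f(y_*)=I$. Following [3], let $\psi(H)=\operatorname{tr}H-\log\det H$. For $v^\top s>0$ define

$$\chi(v,s)=\frac{\|v\|^2}{v^\top s}-1-\log\frac{v^\top s}{\|s\|^2}.$$

If $v=ts+v_\perp$ with $v_\perp\perp s$, then

$$\chi(v,s)=\frac{\|v_\perp\|^2}{t\|s\|^2}+(t-1-\log t)\ge0. \tag{14}$$

The trace and determinant formulas for (4) give

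$$\psi(H_{k+1})=\psi(H_k)+\chi(z_k,s_k)-\chi(H_ks_k,s_k). \tag{15}$$

Since $\|A_k-I\|\le C\sqrt{E_k}$, (14) shows that $\chi(z_k,s_k)\le CE_k$.

Let $S_k=1+\sum_{j<k,\,j\in G}E_j$. From $\|H\|\le2\psi(H)$, (15), and (12) we obtain $\mu_k\le CS_k$. Therefore (11) implies, for every $k$,

$$E_k-E_{k+1}\ge c\,\frac{S_{k+1}-S_k}{S_k}\ge c\log\frac{S_{k+1}}{S_k}.$$

Hence $S_k$ is bounded, and $\sum_kE_k<\infty$ by (12). By (15), $\psi(H_k)$ is bounded, and so are $H_k$ and $W_k$. Moreover $\chi(H_ks_k,s_k)\to0$, so

$$\epsilon_k:=\|(H_k-I)s_k\|/\|s_k\|\to0.$$

Formula (4) then gives $H_{k+1}-H_k\to0$.

Under the additional hypothesis, $y_*-y_k=\sum_{i\ge0}s_{k+i}$ and $\|s_{k+i}\|\le Cq^{i/2}\|y_k-y_*\|$. Consequently

$$\frac{\|(H_k-I)(y_k-y_*)\|}{\|y_k-y_*\|}\le C\sum_{i\ge0}q^{i/2}\big(\epsilon_{k+i}+\|H_{k+i}-H_k\|\big),$$

which tends to zero by dominated convergence. Since $g_k=y_k-y_*+o(\|y_k-y_*\|)$ and $W_k$ is bounded, (13) follows. □

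Note that (13) implies

$$\frac{f(y_k)-f(y_k+d_k)}{-g_k^\top d_k}\to\frac12,\qquad\frac{\nabla f(y_k+d_k)^\top d_k}{g_k^\top d_k}\to0. \tag{16}$$

**Corollary 4.1** *Let $\nabla^2f$ be Lipschitz, and let Algorithm 2.1 satisfy (2) with $c_2<c_*$. Then $E_k\to0$ q-linearly. The iterates converge q-superlinearly if the line search is exact, or is an Armijo or Wolfe search with $\alpha<1/2$ that tries $t=1$ first.*

**Proof:** By Theorem 3.1 and Propositions 3.1 and 4.1, $H_k$ and $W_k$ are bounded. Then (6) gives $E_{k+1}\le qE_k$ for some $q<1$, so (13) holds. By (16), each of the listed searches eventually gives $f(y_{k+1})\le f(y_k+d_k)$. Now use (13) and (1). □

Trust regions need no condition on the length of the second step.

**Theorem 4.1** *Let $\nabla^2f$ be Lipschitz. In either version of Algorithm 2.2 there are infinitely many successful iterations, and all of them satisfy $E_{k+1}\le qE_k$ for a constant $q<1$.*

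*Suppose in addition that $\bar s_k=d_k$ whenever $\|d_k\|\le\Delta_k$, and that $\Delta_{k+1}\ge\Delta_{\min}>0$ after every successful iteration. Then $y_k\to y_*$ q-superlinearly.*

**Proof:** Since $H_k\succ0$, we have $1-\rho_k\le M\Delta_k^2/(2\pi_k)$. Also, $\hat\rho_k$ lies between $\rho_k$ and $1$. So the iteration is successful whenever $\Delta_k\le c\|g_k\|/\mu_k$, for a small enough $c$. This proves the first assertion.

The sequence $\sqrt{E_k}/\mu_k$ is nonincreasing and $\|g_k\|^2\ge2mE_k$. By induction, $\Delta_k\ge c\sqrt{E_k}/\mu_k$ for all $k$. Hence (11) holds at every successful iteration.

Apply Proposition 4.1 to the sequence of distinct iterates, with $G$ containing every index. It bounds $\mu_k$, so (11) gives the linear rate, and then (13) holds. Under the additional hypotheses, the first step after any sufficiently late success is $d_k$. It is accepted by (16), and $f(y_{k+1})\le f(y_k+d_k)$. □

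Section 5.4 shows that the hypothesis on $\Delta_{\min}$ cannot simply be dropped.

## 5 Examples

**Theorem 5.1** *Let $0<m<M$, $c_2>c_*$, $c_5>0$, and the constants in (6) be given. There exist a real analytic $f:\mathbb R^3\to\mathbb R$ satisfying (1) and having a Lipschitz Hessian, a point $y_0$, and a positive definite $H_0$ with the following property. However the step sizes in Algorithm 2.1 are selected subject to (6), second steps satisfying (2) and (3) can be chosen so that*

$$\|\nabla f(y_k)\|\ge\tfrac12\quad\text{for all }k.$$

The idea is as follows. The matrix $W_k$ has a dominant part $ww^\top$, with $w$ almost tangent to the level surface, so the first steps achieve little. The second steps make the combined steps conjugate to $w$, or nearly so, and the update then fails to remove $w$. The iterates travel around a thin triangle. Because the Hessian is not the same at all three vertices, $w$ is longer by a fixed factor after each circuit. The decreases in $f$ over successive circuits are bounded by a geometric series with small sum.

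The proof occupies Sections 5.1–5.3. We may assume $c_2<1$. We omit iteration indices, and write $[v]=v/\|v\|$ and $\|v\|_A=(v^\top Av)^{1/2}$.

### 5.1 The second steps

Choose $m<m'<M'<M$ with $2\sqrt{m'M'}/(m'+M')<c_2$, and put $Q=\operatorname{diag}(m',M',m')$. Let $e_1$ be the unit vector along $(1/\sqrt{m'},1/\sqrt{M'},0)$, and let $v$ be its orthogonal projection onto $(Qe_1)^\perp$. Then

$$\|v-e_1\|=\frac{e_1^\top Qe_1}{\|Qe_1\|}=\frac{2\sqrt{m'M'}}{m'+M'}<c_2. \tag{17}$$

Write $Qv=\kappa e_2$ with $\kappa>0$ and $\|e_2\|=1$. Together with $e_3=(0,0,1)$, the vectors $e_1,e_2$ form an orthonormal basis. From now on coordinates refer to this basis.

Our function will satisfy $\|\nabla^2f-Q\|\le\theta$ everywhere, for a small $\theta$. Its gradient is then a diffeomorphism of $\mathbb R^3$, and we describe a point by its gradient $g$. Let $F(g)$ and $A(g)$ be the value and the Hessian of $f$ at that point. Then $\nabla F(g)=A(g)^{-1}g$.

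For $g$ near $e_3$ and $\omega$ near $e_1$, let $u$ be the orthogonal projection of $\nabla F(g)$ onto $\omega^\perp$, and define

$$\zeta(g,\omega)=\kappa\,[\nabla F(g)\times\omega],\qquad\nu(g,\omega)=u/\|u\|^2.$$

Both vectors are orthogonal to $\omega$. Moreover $\nabla F^\top\zeta=0$ and $\nabla F^\top\nu=1$.

Suppose the first step $\bar s$ has length $\ell$ and direction near $\sigma e_1$, where $\sigma=\pm1$. The *move* with parameters $(\omega,\lambda)$ chooses the second step so that the gradient changes over the whole iteration by

$$z=\ell\big(\sigma\zeta(g,\omega)-\lambda\nu(g,\omega)\big).$$

In particular $z^\top\omega=0$.

Fix $\theta\in(0,\frac12]$ so small that (1) holds and that, whenever

$$\|g-e_3\|\le\theta,\qquad\|\omega-e_1\|\le\theta,\qquad\|[\bar s]-\sigma e_1\|\le\theta,\qquad0\le\lambda\le\theta, \tag{18}$$

the following statements are true:

- The fields $\zeta$ and $\nu$ are well defined, and $\|z/\ell-\sigma\kappa e_2\|\le\kappa/4$.
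- The ratio $e_2^\top g/e_3^\top g$ has positive derivative along $\zeta$.
- The combined step $s$ satisfies $\|s-\bar s\|\le c_2\ell$, which is (2).

Such a $\theta$ exists by continuity. For the last statement, $s$ is obtained from $z$ by applying the inverse of a matrix within $\theta$ of $Q$. At $\theta=0$ we have $s=\sigma\ell v$ and $\bar s=\sigma\ell e_1$, and (17) is strict.

### 5.2 The function

Put $F^\circ=\frac12e_3^\top Q^{-1}e_3$. For small $r>0$, let $q_1,q_2,q_3$ be the positive multiples of

$$(0,-r,1),\qquad(r^2,0,1),\qquad(0,r,1)$$

that satisfy $\frac12q_i^\top Q^{-1}q_i=F^\circ$. Let

$$\omega_1=(1,-r,-r^2),\qquad\omega_2=(1,r,-r^2),\qquad\omega_3=(1,0,0).$$

With indices modulo three, $\omega_i$ is orthogonal to $q_i$ and $q_{i+1}$, but not to $q_{i+2}$.

By Hermite interpolation there is a function $\varphi$, equal to a polynomial times $e^{-\|y\|^2}$, with the following data. Its value and gradient vanish at the three points $Q^{-1}q_i$. Its Hessian is $-e_2e_2^\top$ at the first of them and zero at the other two. Define

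$$f(y)=\tfrac12y^\top Qy+\epsilon\varphi(y).$$

For small $\epsilon>0$ we have $\|\nabla^2f-Q\|\le\theta$, the Hessian is Lipschitz, and

$$F(q_i)=F^\circ,\qquad A(q_1)=Q-\epsilon e_2e_2^\top,\qquad A(q_2)=A(q_3)=Q.$$

It follows that

$$\Lambda:=\prod_{i=1}^3\frac{\|\omega_i\|_{A(q_{i+1})}}{\|\omega_{i+1}\|_{A(q_{i+1})}}=\frac{\|\omega_1\|_Q}{(\|\omega_1\|_Q^2-\epsilon r^2)^{1/2}}>1. \tag{19}$$

The function $F$ increases strictly along rays from the origin. So the planar cone spanned by $q_i$ and $q_{i+1}$ meets $\{F=F^\circ\}$ in an arc $\Gamma_i$. Fix $r$, and then $\epsilon$, so small that these arcs lie within $\theta/2$ of $e_3$, and that the segments joining the $\omega_i$, together with their normalizations, lie within $\theta/2$ of $e_1$.

Set $\sigma_1=\sigma_2=1$ and $\sigma_3=-1$. The solution of

$$\dot g=\sigma_i\zeta(g,\omega_i),\qquad g(0)=q_i, \tag{20}$$

preserves $F$ and $\omega_i^\top g$, and it changes $e_2^\top g/e_3^\top g$ strictly monotonically. It therefore follows $\Gamma_i$ and, in finite time, crosses the plane $\omega_{i+1}^\perp$ transversally at $q_{i+1}$.

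For a move satisfying (18) with $\ell\le1$, Taylor's theorem gives

$$F(g+z)-F(g)=-\lambda\ell+O(\ell^2),\qquad g^\top s=-\lambda\ell+O(\ell^2),\qquad z^\top s\asymp\ell^2. \tag{21}$$

Here $\asymp$ means that the ratio lies between positive constants. Fix $K$ so that $\lambda\ge K\ell$ implies

$$F(g)-F(g+z)\ge(c_5+1/\beta)\ell^2. \tag{22}$$

We use two kinds of moves: *shallow* ones, with $\lambda=K\ell$, and *steep* ones, with $\lambda=\theta$.

### 5.3 One circuit

Write $W=ww^\top+R$ with $R\succeq0$. By (5), this decomposition is preserved if $R$ is updated by (5) and $w$ is replaced by $w_+=Pw$. Since $z^\top w_+=0$, we have

$$w_+=w-\frac{z^\top w}{z^\top s}\,s,\qquad g_+^\top w_+=g^\top w-\frac{(g^\top s)(z^\top w)}{z^\top s}. \tag{23}$$

During a circuit we maintain, for a small number $h$,

$$\|w\|\asymp h^{-2},\qquad|g^\top w|\asymp h^{-1},\qquad\|R\|=O(1). \tag{24}$$

These relations control the first step. Since $d=-(g^\top w)w-Rg$,

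$$[d]=\sigma[w]+O(h^3)\quad\text{with }\sigma=-\operatorname{sign}(g^\top w),\qquad\|d\|\asymp h^{-3},\qquad a:=\frac{-g^\top d}{\|d\|}\asymp h.$$

For small $h$, (6) and (7) give

$$\beta a\le\ell\le2a/m,\qquad\text{so that}\qquad\ell\asymp h,\qquad\ell\|w\|\le(3/m)|g^\top w|. \tag{25}$$

By convexity, the first step lowers $f$ by at most $a\ell\le\ell^2/\beta$. By (22), the second step of either kind of move then lowers $f$ by at least $c_5\ell^2\ge c_5\|\hat s\|^2$. Thus, for small $h$, (18) and (24) guarantee both (2) and (3).

Let $T$ be the sum of the three travel times in (20). By Proposition 2.1, there is a constant $C_1$ such that any sequence of moves with $\sum\ell\le T+1$ satisfies

$$\|R_{\rm final}\|\le C_1(1+\|R_{\rm initial}\|). \tag{26}$$

Call the state $(g,w,R)$ *ready* if, with $h=\|w\|^{-1/2}$,

$$\|[g]-[q_1]\|\le h^{1/2},\qquad\|[w]-[\omega_1]\|\le h^{1/2},$$

$$\tfrac12\le-h\,g^\top w\le2,\qquad0\preceq R\preceq(C_1+1)I.$$

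**Proposition 5.1** *There are positive constants $\epsilon_0$ and $C_2$ with the following property. From a ready state with $h\le\epsilon_0$ and $|F(g)-F^\circ|\le\epsilon_0$, finitely many moves satisfying (2), (3), and (18) lead to a ready state with*

$$h'\le\Lambda^{-1/4}h,\qquad0<F(g)-F(g')\le C_2h.$$

**Proof:** Keep $h$ at its initial value throughout. Two integers $N$ and $N'$ will be fixed independently of $h$ and $\epsilon_0$. Constants in $O(\cdot)$ and $\asymp$ may depend on them unless stated otherwise. A quantity is $o(1)$ if it tends to zero with $\epsilon_0$, uniformly over the initial states and step sizes allowed.

For $i=1,2,3$ we perform phases (a)–(c) below, and we finish with phase (d). At the start of stage $i$ we will have

$$g=q_i+o(1),\qquad[w]=[\omega_i]+o(1),\qquad\sigma=\sigma_i.$$

For $i=1$ this follows from the hypotheses.

The estimates below verify (18) and the first two relations in (24), one move at a time. They also keep $\sum\ell\le T+o(1)$. Hence (26) supplies the third relation before each move, in the form

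$$\|R\|\le C_1(C_1+2). \tag{27}$$

*(a) Following a side.* Make shallow moves with $\omega=[w]$ until $g$ first reaches or crosses $\omega_{i+1}^\perp$. Since $z^\top w=0$, neither $w$ nor $g^\top w$ changes. Each move has the form

$$g_+=g+\ell\big(\sigma_i\zeta(g,\omega_i)+o(1)\big),\qquad\ell\asymp h.$$

These are perturbed Euler steps for (20). By the usual Gronwall estimate, they stay within $o(1)$ of its solution. By transversality, the phase ends when $\sum\ell$ is within $o(1)$ of the travel time, and then

$$g=q_{i+1}+o(1),\qquad g^\top\omega_{i+1}=O(h). \tag{28}$$

The decrease in $F$ is $O(\sum\ell^2)=O(h)$.

Each remaining phase has a bounded number of moves. It therefore changes $g$ and $F$ by $O(h)$ and preserves (28).

*(b) Turning at a vertex.* Make $N$ shallow moves with parameters

$$\omega^j=\omega_i+\frac jN(\omega_{i+1}-\omega_i),\qquad j=1,\dots,N.$$

Put $A=A(q_{i+1})$ and $\zeta_j=\zeta(q_{i+1},\omega^j)$. The matrix $P$ of move $j$ is within $o(1)$ of

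$$I-\frac{A^{-1}\zeta_j\zeta_j^\top}{\zeta_j^\top A^{-1}\zeta_j}.$$

The vectors $A^{-1}\zeta_j$ and $\omega^j$ form an $A$-orthogonal basis of $q_{i+1}^\perp$. On that plane the displayed matrix is thus the $A$-orthogonal projection onto the line of $\omega^j$.

Consecutive lines make angles $O(1/N)$, so each projection multiplies the $A$-norm by $1-O(1/N^2)$. Consequently, a vector $w=\xi(\omega_i+o(1))$ becomes

$$\xi\,\frac{\|\omega_i\|_A}{\|\omega_{i+1}\|_A}\,\big(1-O(1/N)\big)\big(\omega_{i+1}+o(1)\big). \tag{29}$$

The constants in these three $O$-terms do not depend on $N$.

At each move, $|z^\top w|\le C\ell\|w\|(1/N+o(1))$. By (21), (23), and (25), the relative change in $g^\top w$ is at most $C(1/N+o(1))$, again with $C$ independent of $N$.

Fix $N$ so that $C/N<1/4$ and the product of the three factors $1-O(1/N)$ in (29) is at least $\Lambda^{-1/4}$. Then (24) persists through the turn.

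At the end of the turn, $[w]$ and $[\omega_{i+1}]$ are both exactly orthogonal to the last $z$. By (24) and (28), both are orthogonal to $g$ up to $O(h)$. The directions of $z$ and $g$ are uniformly independent, and both unit vectors are near $e_1$. Therefore

$$[w]=[\omega_{i+1}]+O(h). \tag{30}$$

In particular, errors in the direction of $w$ do not accumulate.

*(c) Setting the direction of travel.* Make one steep move with $\omega=[w]+te_2$, where $t$ is small. From $z^\top\omega=0$ we get $z^\top w=-t\|w\|\,z^\top e_2$. By (21) and (23),

$$g_+^\top w_+-g^\top w=-\sigma t\,\|w\|\,b(t),$$

where $b$ is continuous and $b(t)\asymp1$. By the intermediate value theorem, some $t=O(h)$ gives

$$g_+^\top w_+=-\sigma_{i+1}\|w\|^{1/2}. \tag{31}$$

For this $t$ we have $\|w_+-w\|=O(h)\|w\|$. So (24) and (30) persist, and the next stage can begin.

*(d) Reducing the remainder.* After the third stage, $g=q_1+o(1)$. Make $N'$ pairs of moves with $\omega=[w]$, each pair consisting of a shallow and a steep move. They leave $w$ and $g^\top w$ unchanged.

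Up to $o(1)$, the matrices $P$ of a pair are the $A(q_1)$-orthogonal projections onto the planes $\zeta^\perp$ and $(\zeta-\theta\nu)^\perp$, where the fields are evaluated at $(q_1,\omega_1)$. These planes are distinct and meet in the line of $\omega_1$. Powers of the product of the two projections converge to the projection onto that line.

Choose $\eta>0$ with $\eta^2C_1(C_1+2)\le1$. Let $\Phi$ be the product of the $2N'$ matrices $P$, and let $\Pi$ be the $A(q_1)$-orthogonal projection onto the line of $w$. For $N'$ large and then $\epsilon_0$ small, $\|\Phi-\Pi\|\le\eta$.

The new remainder is $\Phi R\Phi^\top+S$, where $S$ results from applying the same updates to the zero matrix. By (26), $\|S\|\le C_1$. For a unit vector $x\perp w$ we have $\Pi^\top x=0$, so (27) gives

$$x^\top Wx\le\eta^2C_1(C_1+2)+C_1\le C_1+1.$$

Hence the second largest eigenvalue of $W$ is at most $C_1+1$.

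Now change the decomposition of $W$. Let $w'w'^\top$ be its leading spectral term, with $w'^\top w>0$, and let $R'=W-w'w'^\top$. Then $0\preceq R'\preceq(C_1+1)I$. Since $W-ww^\top=O(1)$, we also have $w'=w+O(1/\|w\|)$.

It remains to check the final state. By (19) and (29),

$$\Lambda^{1/2}h^{-2}\le\|w'\|=O(h^{-2}).$$

Thus $h'\le\Lambda^{-1/4}h$ and $h'\asymp h$. By (30), $[w']=[\omega_1]+O(h)$.

On the third side we had $[w]=[\omega_3]+O(h)$ and $g^\top[w]=O(h)$. Together with (28), this shows that $g'^\top\omega_3$ and $g'^\top\omega_1$ are $O(h)$. So $[g']=[q_1]+O(h)$. Both direction errors are below $h'^{1/2}$ when $\epsilon_0$ is small.

Finally, (31) gives $-h'g'^\top w'=1+o(1)$. The state is ready, and the total decrease in $F$ is $O(h)$. □

**Proof of Theorem 5.1:** Take $g_0=q_1$. For small $h_0$, choose a unit vector $u=[\omega_1]+O(h_0)$ with $q_1^\top u=-h_0$. Set

$$w=h_0^{-2}u,\qquad W_0=ww^\top+I.$$

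This state is ready. Take $h_0\le\epsilon_0$ so small that

$$\frac{C_2h_0}{1-\Lambda^{-1/4}}\le\epsilon_0.$$

Then the accumulated decrease in $F$ never exceeds $\epsilon_0$, and Proposition 5.1 applies indefinitely. Every iteration satisfies (2) and (3), and $\|g_k-e_3\|\le\theta\le\frac12$. □

**Remark 5.1** *If $c_5>M/2$, then (1) and (3) give $g_{k+1}^\top\hat s_k<0$. In the example, $f$ then decreases strictly along the whole of every second step.*

### 5.4 Linear convergence with trust regions

With exact Hessians, the trust radius stays bounded away from zero near a nondegenerate minimizer ([4], Theorems 3.4 and 3.5). With BFGS matrices this can fail on a quadratic.

**Proposition 5.2** *Consider the conservative version of Algorithm 2.2, with exact subproblem solutions and $\Delta_{k+1}\le\Gamma\Delta_k$ for a given $\Gamma\ge1$. There are a strictly convex quadratic on $\mathbb R^2$ with $y_*=0$, starting data, and second steps of length $O(\Delta_k)$ such that $\Delta_k\to0$ and $y_{k+1}=y_k/2$ at every successful iteration.*

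**Proof:** Let $b=24\Gamma$ and $f(y)=\frac12y^\top\operatorname{diag}(1,b)\,y$. Take $y_0=(1,1/b)$, so that $g_0=(1,1)$, and take $\Delta_0=\frac12$. Set

$$H_0=\frac{g_0g_0^\top}{g_0^\top y_0}+\eta nn^\top,$$

where $n$ is a unit vector orthogonal to $y_0$. Since $H_0y_0=g_0$, steps parallel to $y_0$ leave this matrix unchanged.

For $\eta=0$ and $\Delta\le\frac12$, the unique solution of the subproblem is $-\Delta[g_0]$. It changes $f$ by $-\sqrt2\,\Delta+(1+b)\Delta^2/4$, which is positive for $\Delta\ge6/b$. By compactness, for a small $\eta>0$ every radius in $[6/b,\frac12]$ is still rejected.

Success therefore occurs with $\Delta<6/b$, and then

$$f(y_0+\bar s)\ge f(y_0)-6\sqrt2/b>f(y_0)/4.$$

So the second step may lead to $y_0/2$. The new radius is below $6\Gamma/b=\frac14$. After rescaling by two, we have the same point and matrix with a radius at most $\frac12$, and the argument repeats.

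Finally, $\Delta_k\ge c\sqrt{E_k}$ by the proof of Theorem 4.1, so the second steps are $O(\Delta_k)$. □

## 6 Concluding remarks

A descent step that enters the BFGS secant pair can cause failure on a smooth strongly convex function. For line searches under (1), the critical relative length of that step is $2\sqrt{mM}/(m+M)$. For Lipschitz Hessians, three variables are necessary and sufficient for failure under (2). For the same class of functions, the trust-region algorithms of [4] converge with BFGS matrices and arbitrary descent second steps, although a superlinear rate requires attention to the radius.

The example of Theorem 5.1 uses a starting matrix with one very small eigenvalue, and its second steps are constructed for the purpose. It shows that length and decrease conditions such as (2) with $c_2>c_*$ and (3) cannot guarantee convergence. It does not show that a particular rule, such as the exact update of slack variables, fails. That question and the case $c_2=c_*$ are left open.
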